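# A Sharp Excitation Threshold for Mean-Square Estimation of Generic Unstable Discrete-Time Linear Systems with Quadratic Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square state estimation for an unstable discrete-time linear system with quadratic outputs, nondegenerate Gaussian process noise and a known bounded input. We assume that the unforced system is observable up to sign, that the state matrix is invertible with no eigenvalue on the unit circle, and that the outputs satisfy a rank condition. For a single output these assumptions hold generically. We determine the error of the optimal nonlinear filter, up to a subexponential factor and an additive constant, in terms of the unstable eigenvalues and the distance from the input to the singular inputs. It follows that every input which gives uniform observability has a positive critical amplitude. Below it no estimator has bounded error, and above it a recursive finite-dimensional observer does. Estimators that are affine in the outputs, such as Kalman-type observers on an immersion, diverge at every amplitude. When the unstable eigenvalues are real and simple with distinct moduli, we compute the critical input power.

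## 1. Introduction

Whether the state of a nonlinear system can be reconstructed depends on the input that is applied. The usual requirement is persistence of excitation (PE): a Gramian must be bounded below by a positive constant, however small. This is adequate when the model is exact. When the dynamics are perturbed by noise, one also needs to know how much excitation is required.

Linear systems with quadratic outputs are a basic case. Their observability was studied by Depken (1971), and they arise in range-based navigation, see Batista et al. (2011) and Hamel and Samson (2017). Theodosis et al. (2021) immersed such a system into a state-affine one when its free output is polynomial in time, and gave PE conditions under which a Kalman-type observer converges globally. Berkane et al. (2023) extended the immersion to arbitrary state matrices and several outputs. Further criteria for the uniform observability of linear time-varying systems are given in Berkane (2026). These are deterministic results.

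Here we consider the noisy discrete-time system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=\tfrac12x_k^\top Cx_k+v_k,$$

and its version with several outputs. Under Assumptions 1 and 2 below, which hold for almost every $(A,C)$ with $A$ unstable, Theorem 1 gives the exponential order of the optimal mean-square error for every bounded input. PE is then no longer sufficient: the excitation must exceed a definite level. For $x_{k+1}=\lambda x_k+u_k+w_k$ with $|\lambda|>1$, the critical ratio of input power to noise power is $4\log|\lambda|$. In higher dimension the level can be set by a slower unstable mode, through exponentially rare trajectories. We construct an observer that works at all amplitudes above this level, and show that no polynomial filter of fixed degree can do so.

Sharp thresholds are known for unstable linear systems over constrained channels, see Nair and Evans (2004), Sinopoli et al. (2004) and Sahai and Mitter (2006). The last of these contains the principle, used here, that an error exponent must outweigh the growth of the state. Information requirements on the sensor are studied by Li et al. (2026). Resolving a non-injective sensor by a hypothesis test goes back to work on piecewise monotone filtering, see Fleming and Pardoux (1989), and our test is a variant of the cumulative sum of Page (1954). To our knowledge, the error formula and the resulting threshold are new.

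## 2. Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$, and a finite sequence of vectors is identified with the stacked vector. The spectral radius of $A$ is $\rho(A)$. The map $\operatorname{sat}_a$ is the projection of $\mathbb R$ onto $[-a,a]$, and $\operatorname{sign}0=1$. The positive constants $c$ and $K$ may change from line to line. They may depend on the system, the noise laws, the input and the observer parameters, but never on time.

### 2.2 Observability and singular inputs

Let $A\in\mathbb R^{n\times n}$ be invertible, let $C_1,\dots,C_q$ be symmetric, and let $u$ be bounded. Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=h(x_k):=\tfrac12\big(x_k^\top C_1x_k,\dots,x_k^\top C_qx_k\big)^\top. \tag{1}$$

The Jacobian $H(x)$ of $h$ is linear in $x$, and

$$h(m+d)-h(m-d)=2H(d)m. \tag{2}$$

Thus two solutions $m_i\pm A^i\xi$ have the same outputs exactly when $H(A^i\xi)m_i=0$ for all $i$. An input that allows this with $\xi\ne0$ is called singular.

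**Definition 1.** The input $u$ makes (1) *uniformly observable* if there are $M,\mu>0$ such that any two solutions satisfy $\sum_{i=s}^{s+M-1}|h(x_i)-h(x_i')|^2\ge\mu|x_s-x_s'|^2$ for all $s\ge0$.

This holds whenever a state-affine immersion whose state contains $x$ is uniformly observable. We will need a quantitative version.

**Definition 2.** Fix a matrix $Q>0$. For $\xi\ne0$ and integers $s\le t$, the *excitation* is

$$J(\xi;s,t)=\min\ \tfrac12\sum_{i=s}^{t-1}\big|Q^{-1/2}(m_{i+1}-Am_i-Bu_i)\big|^2,$$

where the minimum is over all *admissible* sequences, namely those with $H(A^i\xi)m_i=0$ for $s\le i<t$.

So $\sqrt{2J}$ is the distance from the sequence $Bu$ to a subspace of singular forcing terms. It does not depend on $|\xi|$, and replacing $u$ by $\alpha u$ multiplies $J$ by $\alpha^2$. Taking $m=0$ gives $J\le K(t-s)$. Restricting $m$ to subintervals shows that $J$ is superadditive over adjacent intervals.

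Uniform observability implies

$$J(\xi;s,s+M)\ge c\qquad\text{for all }\xi\ne0,\ s\ge0. \tag{3}$$

Indeed, let $m$ be a minimizer and $m^0$ the solution of (1) with $m^0_s=m_s$, so that $|m_i-m_i^0|\le K\sqrt J$. Definition 1 applied to $m_i^0\pm A^i\xi$ gives $\mu|A^s\xi|^2\le\sum_i|H(A^i\xi)(m_i^0-m_i)|^2\le KJ|A^s\xi|^2$.

## 3. Problem formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=h(x_k)+v_k. \tag{4}$$

The input is deterministic, bounded and known. The vectors $x_0,w_k,v_k$ are independent and Gaussian. The law of $x_0$ is nondegenerate, $w_k\sim\mathcal N(0,Q)$ with $Q>0$, and $v_k$ is centered with a fixed covariance, possibly zero. This covers a continuous-time linear system with sampled outputs, provided that it is controllable from the noise.

We study the optimal error

$$\mathcal E_k=\mathbb E\,\big|x_k-\mathbb E[x_k\mid y_0,\dots,y_k]\big|^2 .$$

**Assumption 1.** If $h(A^ix)=h(A^ix')$ for all $i\ge0$, then $x'=\pm x$.

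Put $N=n(n+1)/2$. By the Cayley–Hamilton theorem for the map $X\mapsto A^\top XA$ on symmetric matrices, only the indices $i<N$ matter. Hence (2) and compactness of the unit sphere give

$$\sum_{i<N}|H(A^id)A^im|\ge c\,|d|\,|m|\qquad\text{for all }d,m. \tag{5}$$

This is the usual stability inequality of real phase retrieval, see Eldar and Mendelson (2014).

Let $0<a_1<\dots<a_r$ be the distinct positive values of $\log|\lambda|$ over the eigenvalues $\lambda$ of $A$. Let $E_j$ be the real spectral subspace belonging to $a_j$, and $n_j=\dim E_j$.

**Assumption 2.** We have $\rho(A)>1$, no eigenvalue of $A$ lies on the unit circle, and $H(x)$ has rank $q$ for every nonzero $x\in E_1\cup\dots\cup E_r$.

For $q=1$, both assumptions hold for almost every $(A,C_1)$ with $\rho(A)>1$. The rank condition holds when $C_1$ is invertible. For Assumption 1 it suffices that the products $\lambda_i\lambda_j$, $i\le j$, are distinct and that $\psi_i^\top C_1\psi_j\neq0$ for all eigenvectors $\psi_i,\psi_j$, since a Vandermonde system then recovers $xx^\top$.

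Set $a_0=0$, $J_0=0$ and

$$\kappa_j=\sum_{l>j}n_l(a_l-a_j)\quad(j\ge0),\qquad J_j(s,t)=\inf_{\xi\in E_j\setminus\{0\}}J(\xi;s,t)\quad(j\ge1).$$

Define

$$\Phi_k=\max_{0=t_0\le t_1\le\dots\le t_{r+1}=k}\ \sum_{j=0}^r\Big[(2a_j-\kappa_j)(t_{j+1}-t_j)-J_j(t_j,t_{j+1})\Big], \tag{6}$$

where the $t_j$ are integers.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $u$ be any bounded input.

1. For all large $k$, $\ \mathcal E_k\ge e^{\Phi_k-K\sqrt k}$.
2. For every $\varepsilon>0$, the recursive observer of Section 4 can be tuned so that $\mathbb E|\hat x_k-x_k|^2\le K(1+e^{\Phi_k+\varepsilon k})$ for all $k$.

In particular, $\log(1+\mathcal E_k)=\max\{\Phi_k,0\}+o(k)$, and $\mathcal E_k$ is bounded if $\limsup\Phi_k/k<0$.

Each term of (6) has a direct meaning. On $[0,t_1]$ the state stays small, and on $[t_j,t_{j+1}]$ its component in $E_j$ dominates. During that interval the squared norm grows at rate $2a_j$, while the probability that the faster modes remain smaller decays at rate $\kappa_j$. The quantity $J_j$ is the evidence that the input provides about the sign of the state.

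**Corollary 1.** Let Assumptions 1 and 2 hold, and let the bounded input $u$ make (1) uniformly observable. There is $\alpha_c\in(0,\infty)$ such that, for the input $\alpha u$, the observer achieves bounded mean-square error if $\alpha>\alpha_c$, whereas $\limsup\frac1k\log\mathcal E_k>0$ if $0\le\alpha<\alpha_c$.

**Proof.** As a function of $\alpha^2$, $\limsup\Phi_k/k$ is convex, nonincreasing and Lipschitz. It equals $2a_r>0$ at zero. By (3) and superadditivity, it equals $-\kappa_0<0$ for large $\alpha$. It therefore has exactly one zero, and Theorem 1 applies on both sides. ∎

In the proofs we take $Q=I$ and write $b_i=Bu_i$. This is achieved by the change of variables $x\mapsto Q^{-1/2}x$, which preserves $J_j$ and changes errors by a bounded factor. The next lemma is proved in Appendix A.

**Lemma 1.** Let Assumption 1 hold, and let $g\ge\max\{1,\sqrt{t-s}\}$ be an integer. For every $\xi\neq0$ there is an admissible sequence that vanishes outside $[s+g,t-g]$, satisfies $|m_i|\le Kg$, and has cost at most $J(\xi;s,t)+Kg$. The constant does not depend on $\xi,s,t,g$.

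These sequences vanish at the endpoints, so they can be concatenated. Hence there is a fixed $K_0$ such that, for every subdivision $(s_l)$ of $[s,t]$,

$$J(\xi;s,t)\le\sum_l\big[J(\xi;s_l,s_{l+1})+K_0\sqrt{s_{l+1}-s_l}\,\big]. \tag{7}$$

## 4. Observer design

The observer recovers the state up to sign on blocks of fixed length, and accumulates evidence about the sign in one additional state. Only Assumption 1 is used in this section.

Fix an integer $L\ge N$ and a number $\delta>0$, and put $\beta=1/(8n+8)$. Block $l$ consists of the times $lL,\dots,lL+L-1$. Let $Y_l,\mathbf b_l,\mathbf w_l$ stack $y_i,b_i,w_i$ over this block, and put

$$X_l=x_{lL},\qquad \nu_l=1+\max_{i\text{ in block }l}(|w_i|+|v_i|),\qquad \mathbf h(z)=(h(A^iz))_{i<L}.$$

For a sequence with $m_{i+1}=Am_i+f_i$, write

$$(H(A^iz)m_i)_{i<L}=\mathcal O(z)m_0+\mathcal T(z)f .$$

Both matrices are linear in $z$, and $\mathcal O(z)z=2\mathbf h(z)$. For $z\neq0$ the matrix $\mathcal O(z)$ is injective by (5). The orthogonal projector $\Pi(z)$ onto the complement of its range is therefore smooth in $z\ne0$. Define

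$$F=\frac{\Pi(z)\mathcal T(z)}{|z|},\qquad \Gamma_\delta(z)=F^\top(FF^\top+\delta I)^{-1}F,$$

$$S_l(z)=\frac{\mathbf b_l^\top F^\top(FF^\top+\delta I)^{-1}\Pi(z)Y_l}{|z|},\qquad S_l(0)=0 .$$

The function $S_l$ is odd. The matrix $\Gamma_\delta(z)$ is smooth, depends only on the direction of $z$, and satisfies $0\le\Gamma_\delta\le I$. As $\delta\downarrow0$ it increases to the orthogonal projector $\Gamma_0(z)$ onto $(\ker F)^\perp$. Since $\ker F$ consists of the forcing terms of admissible sequences,

$$J(\xi;lL,lL+L)=\tfrac12\mathbf b_l^\top\Gamma_0(A^{lL}\xi)\mathbf b_l . \tag{8}$$

Starting from $\hat z_{-1}=0$ and $\eta_{-1}=0$, the observer is

$$\begin{aligned}
&\hat z_l\in\arg\min_z|Y_l-\mathbf h(z)|,\quad\text{with the sign chosen so that }\hat z_l^\top A^L\hat z_{l-1}\ge0,\\
&\eta_l=\operatorname{sat}_{|\hat z_l|^\beta}\big(\eta_{l-1}+S_l(\hat z_l)\big),\\
&\hat x_k=\operatorname{sign}(\eta_T)\,A^{k-TL}\hat z_T,\qquad T=\lfloor k/L\rfloor-1 .
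\end{aligned}$$

The minimum exists because $|\mathbf h(z)|\ge c|z|^2$, and any measurable choice of minimizer may be used. The observer stores one block of data, one vector and one scalar.

**Lemma 2.** There are random signs $\sigma_l$ such that $|\sigma_l\hat z_l-X_l|\le K\nu_l$.

**Proof.** We have $|Y_l-\mathbf h(X_l)|\le K(|X_l|\nu_l+\nu_l^2)$. By minimality, (2) and (5),

$$|\hat z_l-X_l|\,|\hat z_l+X_l|\le K(|X_l|\nu_l+\nu_l^2).$$

Let $\Delta$ be the smaller factor. The larger one is at least $\max\{|X_l|,\Delta\}$. Using the first bound when $|X_l|\ge\nu_l$, and the second otherwise, gives $\Delta\le K\nu_l$. ∎

Let $\mathcal W=\{\operatorname{sign}\eta_T\ne\sigma_T\}$ be the event of a wrong sign. For $k\ge L$, Lemma 2 gives

$$|\hat x_k-x_k|\le K(\nu_T+\nu_{T+1})+2|x_k|\mathbf 1_{\mathcal W}. \tag{9}$$

The first term is bounded in mean square. The next lemma controls $\mathcal W$ near a fixed reference path.

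**Lemma 3.** There is a constant $K_*$ with the following property. Let $D\ge1$, and let $z_{l_0},\dots,z_T$ be fixed vectors with $|z_l|\ge K_*D^2(T-l_0+1)$. Put

$$\iota_l=\tfrac12\mathbf b_l^\top\Gamma_\delta(z_l)\mathbf b_l,\qquad \Sigma_l=\sum_{l<l'\le T}\iota_{l'} .$$

There is a set $\mathcal F$ of values of $(\mathbf w_{l_0+1},\dots,\mathbf w_T)$, depending measurably on the $z_l$, with

$$\mathbb P(\mathcal F)\le e^{1+2|z_{l_0}|^\beta-\Sigma_{l_0}}+\sum_{l_0<l\le T}e^{1-\frac12|z_l|^\beta-\Sigma_l}. \tag{10}$$

It contains the noise of every realization in $\mathcal W$ that satisfies $\nu_l\le D$ and $|X_l-z_l|\le D$ for $l_0\le l\le T$.

**Proof.** Consider such a realization. If $K_*$ is large, then $\frac12|z_l|\le|\hat z_l|\le2|z_l|$. For $l>l_0$, the vectors $\sigma_l\hat z_l$ and $\sigma_{l-1}A^L\hat z_{l-1}$ are both within $KD$ of $z_l$, so their inner product is positive. The sign rule of the observer then shows that $\sigma_{l_0}=\dots=\sigma_T=:\sigma$.

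Put $z=\sigma\hat z_l$ and $e_i=x_{lL+i}-A^iz$, so that $|e_i|\le KD$. Expanding $h$ gives

$$Y_l=\mathcal O(z)(\tfrac12z+e_0)+\mathcal T(z)(\mathbf b_l+\mathbf w_l)+O(D^2).$$

The projector $\Pi(z)$ removes the first term, and $\Gamma_\delta(z)-\Gamma_\delta(z_l)=O(D/|z_l|)$. Therefore

$$\sigma S_l(\hat z_l)=Z_l+O(D^2/|z_l|),\qquad Z_l:=\mathbf b_l^\top\Gamma_\delta(z_l)(\mathbf b_l+\mathbf w_l).$$

If $K_*$ is large, the absolute values of these remainders add up to at most $1$.

The saturation satisfies $\sigma\eta_l\ge\min\{\sigma\eta_{l-1}+\sigma S_l(\hat z_l),\,|\hat z_l|^\beta\}$. Also $\sigma\eta_{l_0}\ge-2|z_{l_0}|^\beta$, and $\sigma\eta_T\le0$ on $\mathcal W$. Iterating, we find that

$$\sum_{l'>l_0}Z_{l'}\le1+2|z_{l_0}|^\beta,\quad\text{or}\quad \sum_{l'>l}Z_{l'}\le1-\tfrac12|z_l|^\beta\ \text{ for some }l\in(l_0,T].$$

Let $\mathcal F$ be this event. The $Z_l$ are independent Gaussian variables with mean $2\iota_l$ and variance at most $2\iota_l$. Hence $\mathbb Ee^{-Z_l}\le e^{-\iota_l}$, and Markov's inequality gives (10). ∎

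## 5. Estimation error analysis

We first collect some elementary facts, valid under Assumption 2. Let $k$ be large and $g=\lceil\sqrt k\,\rceil$. Let $P$ be the spectral projector onto $E_1\oplus\dots\oplus E_r$, and let $\zeta_j$ denote the component of $\zeta$ in $E_j$.

For a path $d_{i+1}=Ad_i+f_i$ on $[0,k']$ with $k'\le k$, put

$$\zeta=A^{-k'}Pd_{k'}=Pd_0+\sum_{i<k'}A^{-i-1}Pf_i. \tag{11}$$

The matrices $A^{-i}P$ and $A^i(I-P)$ decay exponentially. Hence, if $|(I-P)d_0|$ and all $|f_i|$ are at most $D$, then for $0\le i\le k'$

$$|d_i-A^i\zeta|\le KD,\qquad \log|A^i\zeta_j|=\log|\zeta_j|+a_ji+O(\log k). \tag{12}$$

The second relation follows from the Jordan form.

For a partition as in (6), put $\tau_j=t_{j+1}-t_j$ and $\theta_j=-\sum_{l<j}(a_j-a_l)\tau_l$. Then

$$\sum_{j\ge1}n_j\theta_j=-\sum_{j\ge0}\kappa_j\tau_j,\qquad \theta_r+a_rt_{r+1}=\sum_ja_j\tau_j. \tag{13}$$

Among the lines $i\mapsto\theta_j+a_ji$, $0\le j\le r$, line $j$ is the highest on $[t_j,t_{j+1}]$. For $j\ge1$, call $i$ a *$j$-inner* time if $t_j+g\le i\le t_{j+1}-g$. Since the slopes are distinct, a line that is highest on $[t_j,t_{j+1}]$ exceeds the others by at least $cg$ at the $j$-inner times.

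### 5.1 Proof of the lower bound

Fix a partition that attains (6). We construct a large set of pairs of distant paths with the same noise-free outputs.

*Step 1: the initial interval.* Suppose that $t_1\ge1$, and put $t=t_1-1$. Write $Px_t=A^t(Px_0+e)$ and $(I-P)x_t=A^t(I-P)x_0+e'$, where $e,e'$ are independent of $x_0$. With probability at least $1/2$, we have $|e|,|e'|\le K$. Given such $e,e'$, the set of $x_0$ with $|Px_t|\le1$ and $|(I-P)x_0|\le1$ lies in a fixed ball and has volume $ce^{-\kappa_0t}$. Hence

$$\mathbb P(|x_{t_1-1}|\le K)\ge ce^{-\kappa_0\tau_0},$$

which accounts for the term $j=0$ in (6).

On this event, condition on all states and outputs before $t_1$. The density of $x_{t_1}$ is then at least $ce^{-K|x|^2}$, and the same is true if $t_1=0$. We may therefore renumber time and assume that $t_1=0$, with horizon $k'\le k$ and an initial density satisfying this bound.

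*Step 2: a midpoint path.* Choose $\xi_j\in E_j$ with $|\xi_j|=e^{\theta_j}$ and $J(\xi_j;t_j,t_{j+1})\le J_j(t_j,t_{j+1})+1$. Concatenate the sequences of Lemma 1 into a sequence $\bar m$. It vanishes except at inner times, and $H(A^i\xi_j)\bar m_i=0$ at $j$-inner times. With $\bar w_i=\bar m_{i+1}-A\bar m_i-b_i$, we have

$$|\bar m_i|\le Kg,\qquad \tfrac12|\bar w|^2\le\sum_jJ_j(t_j,t_{j+1})+Kg\le Kk. \tag{14}$$

*Step 3: a set of half-differences.* For a path $d$ on $[0,k']$, put $\chi_i=d_{i+1}-Ad_i$ and define $\zeta$ by (11). Let $\mathcal D$ be the set of paths with

$$\max_i|\chi_i|\le k^{1/4},\quad|\chi^\top\bar w|\le2|\bar w|,\quad|(I-P)d_0|\le1,\quad|\zeta_j-\xi_j|\le e^{\theta_j-g}\ \ (j\ge1).$$

Let $\varphi$ be the standard Gaussian density. The first two conditions hold with probability at least $1/2$ under $\varphi$. The variables $(\zeta,(I-P)d_0,\chi)$ are linear coordinates on paths, with a Jacobian independent of $k$. By (13),

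$$\int_{\mathcal D}\varphi(\chi)\ge\exp\Big(-\sum_j\kappa_j\tau_j-Kg\Big), \tag{15}$$

where integrals over paths are with respect to Lebesgue measure.

On $\mathcal D$, relations (11)–(13) give

$$|d_0|\le Kk^{1/4},\qquad|d_{k'}|\ge c|A^{k'}\zeta_r|\ge\exp\Big(\sum_ja_j\tau_j-Kg\Big). \tag{16}$$

At every $j$-inner time, the gap between the lines also gives

$$|A^i\xi_j|\ge e^{cg},\qquad|d_i-A^i\xi_j|\le e^{-cg}|A^i\xi_j|. \tag{17}$$

*Step 4: exact matching of the outputs.* Let $\Theta(z)$ be the orthogonal projector onto $\ker H(z)$. It depends only on the direction of $z$. By the rank condition it is smooth on the ball in (17), with derivative at most $K/|A^i\xi_j|$.

Put $m_i(z)=\Theta(z)\bar m_i$ at inner times and $m_i(z)=0$ otherwise. Since $m_i(A^i\xi_j)=\bar m_i$, on that ball we have

$$|m_i(z)-\bar m_i|+\|Dm_i(z)\|\le Kge^{-cg}\le k^{-2}.$$

Define $\Psi^\pm(d)=(m_i(d_i)\pm d_i)_{i\le k'}$. These maps act separately at each time, and each $m_i$ is a contraction. They are therefore injective on $\mathcal D$, with Jacobian determinants at least $(1-k^{-2})^{n(k+1)}\ge1/2$ in absolute value. By (2), the paths $\Psi^+(d)$ and $\Psi^-(d)$ have the same value of $h$ at every time.

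The path $\Psi^\pm(d)$ starts at $\pm d_0$, and its noise sequence is within $K/k$ of $\bar w\pm\chi$. The density $p$ of the state path thus satisfies

$$p(\Psi^\pm(d))\ge\varphi(\chi)\exp\big(-\tfrac12|\bar w|^2-Kg\big). \tag{18}$$

*Step 5: comparison of the two paths.* Fix any estimator, and let $\mathcal L(x)$ be its mean-square error given the state path $x$. The two paths generate the same output law, and their endpoints differ by $2d_{k'}$. Hence $\mathcal L(\Psi^+(d))+\mathcal L(\Psi^-(d))\ge2|d_{k'}|^2$. Changing variables by each of $\Psi^\pm$ and averaging gives

$$\int p\,\mathcal L\ \ge\ \tfrac12\int_{\mathcal D}|d_{k'}|^2\min_\pm p(\Psi^\pm(d)).$$

Together with Step 1, (14)–(16) and (18), this proves part 1 of Theorem 1. ∎

### 5.2 Proof of the upper bound

*Step 1: tuning.* Choose $L\ge N$ with $2+K_0\sqrt L\le\varepsilon L/2$. For nonzero $z\in E_j$, the rank condition shows that $[\mathcal O(z)\ \ \mathcal T(z)]$ is surjective. Hence $F$ has constant rank $qL-n$ there, and by compactness its nonzero singular values are bounded away from zero. So $\Gamma_\delta\to\Gamma_0$ uniformly on each $E_j\setminus\{0\}$. Choose $\delta$ such that replacing $\Gamma_0$ by $\Gamma_\delta$ in (8) loses at most $1$, for all $l$, all $j$ and all nonzero $\xi\in E_j$.

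*Step 2: reduction to fixed reference paths.* By (9), it suffices to bound $\mathbb E[|x_k|^2\mathbf 1_{\mathcal W}]$. Let $\mathcal G$ be the event that $|x_0|\le k$ and $\nu_l\le k$ for all $l\le T+1$. By the Cauchy–Schwarz inequality, its complement contributes at most $e^{Kk-ck^2}$.

Let $\zeta=A^{-k}Px_k$ and $z_l=A^{lL}\zeta$. By (12), there is $D=Kk$ such that $\nu_l\le D$, $|\zeta|\le D$ and $|x_i-A^i\zeta|\le D$ on $\mathcal G$.

Fix a value of $\zeta$ with $|\zeta|\le D$, and put $R=K_*D^2k$. If $|z_T|\ge R$, let $l_0$ be the least index such that $|z_l|\ge R$ on $[l_0,T]$, and let $\mathcal F_\zeta$ be the set of Lemma 3. Otherwise put $l_0=T$ and let $\mathcal F_\zeta$ be the whole space. In both cases $|z_l|\le KR$ for $l\le l_0$, and $R^\beta\le Kg$.

For $l>l_0$ we have $|z_l|\ge ce^{c(l-l_0)}$ and $\Sigma_{l_0}-\Sigma_l\le K(l-l_0)$. Hence $\frac12|z_l|^\beta\ge\Sigma_{l_0}-\Sigma_l-K$, and (10) gives

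$$\mathbb P(\mathcal F_\zeta)\le e^{Kg-\Sigma_{l_0}}.$$

By (11), the law of $\zeta$ given the process noise is a translate of the law of $Px_0$, so its density is bounded by a constant. Fubini's theorem now gives

$$\mathbb E\big[|x_k|^2\mathbf 1_{\mathcal W\cap\mathcal G}\big]\le e^{Kg}\int_{|\zeta|\le D}(|A^k\zeta|+D)^2e^{-\Sigma_{l_0}}\,d\zeta. \tag{19}$$

*Step 3: evaluation of the integral.* For almost every $\zeta$, all components $\zeta_j$ are nonzero. Let $\phi$ be the maximum, on $[0,k]$, of the zero function and the lines $\log|\zeta_j|+a_ji$. It is convex, and $\phi(0)\le K\log k$. Its intervals of slope $a_0,\dots,a_r$, some possibly degenerate, define a partition as in (6) after the endpoints are rounded down. There are at most $(k+1)^r$ partitions, so we fix one and consider the $\zeta$ that produce it.

The inequality $\log|\zeta_j|\le\phi(t_j)-a_jt_j$ gives $\log|\zeta_j|\le\theta_j+K\log k$. By (13), these $\zeta$ occupy a volume of at most

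$$\exp\Big(-\sum_j\kappa_j\tau_j+K\log k\Big).$$

They also satisfy $\log(|A^k\zeta|+D)\le\sum_ja_j\tau_j+K\log k$.

Suppose that block $l$ consists of $j$-inner times. The gap between the lines gives $|z_l|\ge e^{cg}$, so $l>l_0$ for large $k$. It also gives $|z_l-A^{lL}\zeta_j|\le e^{-cg}|z_l|$. By Step 1 and the smoothness of $\Gamma_\delta$,

$$\iota_l\ge J(\zeta_j;lL,lL+L)-2 .$$

These blocks cover $[t_j,t_{j+1})$ except for at most $2(g+L)$ times. Applying (7) and the choice of $L$, we obtain

$$\Sigma_{l_0}\ge\sum_jJ_j(t_j,t_{j+1})-\varepsilon k/2-Kg .$$

Consequently (19) is at most $\exp(\Phi_k+\varepsilon k/2+Kg)$. This proves part 2 of Theorem 1. ∎

## 6. Explicit excitation conditions

We begin with a negative result. A Kalman-type observer on an immersion, with gains computed from the input, is affine in the outputs. For unstable systems, no choice of input gives such an observer a bounded error.

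**Proposition 1.** For system (4) with a bounded input, let $\hat x_k$ be a polynomial of degree at most $\ell$ in $y_0,\dots,y_k$ with deterministic coefficients. Then, for $k\ge1$,

$$\mathbb E|\hat x_k-x_k|^2\ge c_\ell\,k^{-2\ell}\rho(A)^{2k},$$

where $c_\ell>0$ does not depend on $k$ or on the coefficients.

**Proof.** An invertible linear map sends the state path to a vector $\chi\sim\mathcal N(\mu,I)$ with $|\mu|^2\le Kk$. Averaging $\hat x_k$ over the measurement noise does not increase the error, and gives an even polynomial in $\chi$ of degree at most $2\ell$. Let $f(\chi)$ be its difference from $x_k$. Since $x_k$ is linear in $\chi$, we have $f(-\chi)-f(\chi)=2x_k$.

We may assume $\ell\ge1$, the other case being immediate. Write $\|\cdot\|$ for the $L^2$ norm under the law of $\chi$. The Hermite expansion gives $\|\partial_\mu f\|\le\sqrt{2\ell}\,|\mu|\,\|f\|$ for polynomials of degree at most $2\ell$. Since $-\chi$ has the law of $\chi-2\mu$, Taylor's formula gives $\|f(-\chi)\|\le K_\ell k^\ell\|f\|$. Hence $\|f\|^2\ge c_\ell k^{-2\ell}\,\mathbb E|x_k|^2$. Finally, $\mathbb E|x_k|^2\ge c\rho(A)^{2k}$ because $x_0$ is nondegenerate. ∎

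We now evaluate (6). By superadditivity, the *excitation rates*

$$I_j=\lim_{l\to\infty}\frac1l\inf_sJ_j(s,s+l)$$

exist and equal the supremum over $l$. An input is almost periodic if it is a uniform limit of finite sums of sinusoids.

**Proposition 2.** Let Assumptions 1 and 2 hold, and let $u$ be almost periodic. Then

$$\lim_{k\to\infty}\frac1k\log(1+\mathcal E_k)=\max\Big\{0,\ \max_{1\le j\le r}(2a_j-\kappa_j-I_j)\Big\},$$

and $\mathcal E_k$ is bounded if $I_j>2a_j-\kappa_j$ for all $j\ge1$.

**Proof.** Given $\varepsilon\in(0,1)$, there is $M$ such that, for all $s,s'$, some $s''\in[s',s'+M]$ satisfies $\sup_i|u_{s''+i}-u_{s+i}|\le\varepsilon$. Since $AE_j=E_j$, the quantity $\sqrt{2J_j(s,s+l)}$ is the distance from $(b_s,\dots,b_{s+l-1})$ to a set that does not depend on $s$. Hence

$$J_j(s,s+l)\le J_j(s'',s''+l)+K\varepsilon l\le J_j(s',s'+l+M)+K\varepsilon l .$$

Taking the infimum over $s'$ shows that $J_j(s,s+l)/l\to I_j$ uniformly in $s$. Thus $\Phi_k/k\to\max_{0\le j\le r}(2a_j-\kappa_j-I_j)$. The term $j=0$ is negative, and Theorem 1 gives the result. ∎

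Suppose next that each $E_j$ is a line, spanned by an eigenvector $\psi_j$. Equivalently, the unstable eigenvalues are real and simple with distinct moduli. In the original coordinates, define

$$G_j(\omega)=H(\psi_j)(e^{\mathrm i\omega}I-A)^{-1},\qquad W_j(\omega)=B^\top G_j^*(G_jQG_j^*)^{-1}G_jB .$$

The *power* of an input is $\liminf\frac1k\sum_{i<k}|u_i|^2$.

**Proposition 3.** Let Assumptions 1 and 2 hold, let each $E_j$ be a line, and let $B\ne0$.

1. For a real finite sum $u_k=\sum_l\gamma_le^{\mathrm i\omega_lk}$ with distinct $\omega_l\in(-\pi,\pi]$, we have $I_j=\frac12\sum_l\gamma_l^*W_j(\omega_l)\gamma_l$.
2. The infimum of the power over all bounded inputs for which $\mathcal E_k$ is bounded is

$$\mathcal P_*=\max\Big\{2\sum_{j=1}^r\mu_j(2a_j-\kappa_j)\ :\ \mu_j\ge0,\ \ \sum_{j=1}^r\mu_jW_j(\omega)\le I\ \text{ for all }\omega\Big\}.$$

For a single unstable eigenvalue $\lambda$, this gives $\mathcal P_*=4\log|\lambda|\,/\max_\omega\|W_1(\omega)\|$.

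**Proof.** Extend $b_0,\dots,b_{k-1}$ by zero to $\mathbb Z$. Let $\tilde J_j$ be half its squared distance from the subspace

$$\{(m_{i+1}-Am_i)_i:\ m\in\ell^2(\mathbb Z),\ H(\psi_j)m_i=0\text{ for all }i\}.$$

In the frequency domain this subspace is the pointwise kernel of $G_j$. By Parseval's identity,

$$\tilde J_j=\frac1{4\pi}\int_{-\pi}^\pi\hat u^*W_j\hat u\,d\omega,\qquad\hat u(\omega)=\sum_{t<k}u_te^{-\mathrm i\omega t}.$$

Restriction gives $J_j(0,k)\le\tilde J_j$, and Lemma 1 gives $\tilde J_j\le J_j(0,k)+K\sqrt k$. For a finite sum of sinusoids, the measures $\hat u\hat u^*d\omega/(2\pi k)$ converge weakly on the circle to point masses $\gamma_l\gamma_l^*$ at the $\omega_l$. This proves part 1.

No $W_j$ vanishes identically. Otherwise $H(\psi_j)A^iB=0$ for all $i$, and (5) would give $B=0$. The set of feasible $\mu$ is therefore compact.

If $\mathcal E_k$ is bounded, part 1 of Theorem 1 gives $J_j(0,k)\ge(2a_j-\kappa_j)k-K\sqrt k$. For feasible $\mu$ we have $2\sum_j\mu_j\tilde J_j\le\sum_{i<k}|u_i|^2$. So the power is at least $\mathcal P_*$.

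Conversely, let $\mathcal P>\mathcal P_*$, and let $\mathcal K$ be the convex hull of the vectors $(\gamma^*W_j(\omega)\gamma)_{j}$ with $|\gamma|=1$. We claim that some $z\in\mathcal K$ satisfies $\mathcal Pz_j>2(2a_j-\kappa_j)$ for all $j$. Otherwise, separating $\mathcal P\mathcal K$ from this open orthant gives a nonzero $\mu\ge0$ with

$$\mathcal P\max_\omega\Big\|\sum_j\mu_jW_j(\omega)\Big\|\le2\sum_j\mu_j(2a_j-\kappa_j).$$

After rescaling $\mu$, this contradicts $\mathcal P>\mathcal P_*$.

Write $z$ as a finite convex combination with weights $s_l$, unit vectors $\gamma_l$ and frequencies $\omega_l$. By conjugation and a small perturbation, we may take the frequencies distinct and in $(0,\pi)$. The input $u_k=\sum_l\sqrt{2\mathcal Ps_l}\operatorname{Re}(\gamma_le^{\mathrm i\omega_lk})$ has power $\mathcal P$ and rates $I_j=\mathcal Pz_j/2$. Its error is bounded by Proposition 2. ∎

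Finally, the threshold disappears for systems without exponential growth, such as sampled nilpotent systems, provided that Assumption 1 holds. The proof is in Appendix B.

**Proposition 4.** Let $\rho(A)=1$, let Assumption 1 hold, and let the bounded input make (1) uniformly observable. Then the observer can be tuned to have bounded mean-square error.

## 7. Numerical Example

The first example shows that a slower mode can determine the threshold. Take

$$A=\begin{bmatrix}2&0\\0&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad Q=I,\quad u_k\equiv\alpha .$$

Both assumptions hold, with $\kappa_1=\log\frac32$ and $\kappa_2=0$. We find $G_1(0)=-(2,\frac12)$ and $G_2(0)=-(1,1)$, so $I_1=\alpha^2/34$ and $I_2=\alpha^2/4$. Therefore

$$\lim_{k\to\infty}\frac1k\log(1+\mathcal E_k)=\max\Big\{0,\ \log\frac83-\frac{\alpha^2}{34},\ \log9-\frac{\alpha^2}4\Big\}.$$

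The fast mode eventually dominates almost every trajectory, which suggests the threshold $\alpha^2=4\log9\approx8.79$. The true threshold is $34\log\frac83\approx33.35$. Between these values the optimal error still diverges, because the slow mode dominates up to time $k$ with probability of order $(2/3)^k$.

The second example shows that Assumption 1 cannot be omitted from Proposition 4. Consider a sampled version of the vehicle in Theodosis et al. (2021): a double integrator in two or more dimensions whose output is half the squared range. Add isotropic white acceleration noise, and take $x_0\sim\mathcal N(0,I)$. We show that $\mathcal E_k\ge ck^2$ for every bounded input.

Let $U$ rotate position and velocity by an angle $\vartheta$ in the first coordinate plane. It preserves the output, and $p(Ux)$ is the path density for the inversely rotated input. The two Gaussian path laws are at Mahalanobis distance at most $K\vartheta\sqrt k$. For $\vartheta=c/\sqrt k$ we thus have $\int\min\{p(x),p(Ux)\}\ge3/4$. The first position coordinate has variance at least $ck^3$, so its modulus exceeds $ck^{3/2}$ with probability at least $3/4$. As in Step 5 of Section 5.1,

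$$\mathcal E_k\ge\tfrac14\int|x_k-Ux_k|^2\min\{p(x),p(Ux)\}\ge c\,\vartheta^2k^3\ge ck^2 .$$

## 8. Conclusion

Under Assumptions 1 and 2, we determined the exponential order of the optimal filtering error for discrete-time linear Gaussian systems with quadratic outputs and any known bounded input. The relevant measure of excitation is the distance to the singular inputs. For an input that gives uniform observability, there is a positive critical amplitude. A recursive nonlinear observer has bounded error above it, while polynomial filters of fixed degree never do.

We have not decided boundedness exactly at the critical amplitude, and we make no claim about the computational cost of the least-squares step of the observer. Continuous measurements, and unstable systems that also have eigenvalues on the unit circle, are not covered.

## Appendix A. Proof of Lemma 1

If $t-s\le4g+N$, take $m=0$. Otherwise let $m$ be a minimizer and put $f_i=m_{i+1}-Am_i$. Since $J\le K(t-s)$, we have $\sum|f_i|^2\le Kg^2$.

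For $s\le i\le t-N$, apply (5) to $d=A^i\xi$ and $m_i$. The constraints at times $i,\dots,i+N-1$ give $|m_i|\le K\sum_{i\le i'<i+N}|f_{i'}|$. The last $N$ values of $m$ are bounded by forward propagation. Hence $\sum|m_i|^2\le Kg^2$, and in particular $|m_i|\le Kg$.

There are therefore indices $i_1\in[s+g,s+2g)$ and $i_2\in(t-2g,t-g]$ with $|m_{i_1}|^2,|m_{i_2}|^2\le Kg$. Set $m$ to zero outside $[i_1,i_2]$. This preserves admissibility. It replaces $O(g)$ terms of the cost by bounded terms, and creates two junction terms of size at most $Kg$. ∎

## Appendix B. Proof of Proposition 4

Take $L\ge\max\{M,N\}$, with $M$ as in (3). Then $\mathbf b^\top\Gamma_0(z)\mathbf b\ge c$ for all unit $z$ and all $\mathbf b$ in the closure of the set of input blocks. The continuous functions $\mathbf b^\top\Gamma_\delta(z)\mathbf b$ increase to this limit. By compactness, there is $\delta>0$ such that $\iota_l\ge c$ for every reference path in Lemma 3.

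By (9), it suffices to bound $\mathbb E[|X_T|^2\mathbf 1_{\mathcal W}]$. Let $P_0$ be the spectral projector for the eigenvalues on the unit circle, so that $\|A^{\pm i}P_0\|\le K(1+i)^{n-1}$. The vectors $(I-P_0)X_l$ are Gaussian with bounded means and covariances.

For large $R$, put $g=\lceil R^{2\beta}\rceil$, so that $g^{n+1}\le KR^{1/4}$. Outside an event of probability $Kge^{-cg^2}$, the quantities $|x_0|$, $\nu_l$ and $|(I-P_0)X_l|$ are at most $g$ for $\max\{0,T-g\}\le l\le T$.

Suppose that this holds and that $R<|X_T|\le2R$. Then $T\ge g$, since otherwise $|X_T|\le Kg^{n+1}<R$. Put $l_0=T-g$ and $z_l=A^{(l-l_0)L}P_0X_{l_0}$. We obtain

$$|X_l-z_l|\le D:=KR^{1/4},\qquad cR^{3/4}\le|z_l|\le KR^{5/4}.$$

Since $D^2(g+1)\le KR^{5/8}$, Lemma 3 applies conditionally on $X_{l_0}$, which is independent of the later noise. It gives

$$\mathbb P\big(\mathcal W,\ R<|X_T|\le2R\big)\le Kge^{-cg^2}+e^{KR^{5\beta/4}-cg}+g\,e^{1-cR^{3\beta/4}} .$$

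The right-hand side does not depend on $T$ and decays faster than any power of $R$. Summing over dyadic values of $R$ completes the proof. ∎
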